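# A Near-Optimal Separation Principle for Scheduling Independent Data Units with Agreeable Deadlines over Markov Channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study the transmission of periodic, independently decodable data units (DUs) over a finite-state Markov channel with convex energy cost. The DUs have independent random sizes and arbitrary distortion impacts. Their hard deadlines are agreeable, i.e. ordered like their arrivals. Fu and van der Schaar stated that the optimal decision in this setting separates into single-DU decisions. We show that their rule can lose an unbounded factor and that exact optimization is #P-hard, even when the priorities form a chain. We then prove an approximate separation principle for every priority graph. The problem splits into independently solved Markov decision processes whose dimension depends only on an accuracy parameter $\varepsilon$. Against any policy, the merged schedule has a utility of at least $1-\varepsilon$ times that policy's distortion reduction, minus its energy cost. For fixed $\varepsilon$, the schedule is computed deterministically in time polynomial in the period, the window length and the numbers of DUs, packets and channel states. This gives a $(1-\varepsilon)$-approximation under any expected energy budget. It also gives one for the net utility when the energy is exponential in the rate and the best channel state has probability bounded below in every slot. An undiscounted version of the guarantee holds with sublinear additional loss when the statistics are unknown.

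## I. INTRODUCTION

A wireless video transmitter can save energy by waiting for a good channel, but the waiting packets differ in importance and expire at different times. The resulting Markov decision process (MDP) has one buffer coordinate for each pending DU, so its state space grows exponentially with their number. Table 1 lists the closest attempts to avoid this growth.

Table 1. Guarantees for deadline scheduling and related allocation problems

| Methods | Setting | Guarantee |
|---|---|---|
| [1] | Deadlines, impacts, convex energy, Markov channel | Exact optimality stated (see Section III) |
| [3] | Deadlines, Markov processing price | Asymptotic, for many processors |
| [4] | Fixed resources, Markov requests | Constant factor, for few resources per request |
| [5] | Packing, general correlations | Additive error proportional to the horizon |
| [6][7] | Restricted laminar selection; restricted matching queues | Approximation schemes |
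| Proposed | Model of [1] for independent DUs, extended to agreeable deadlines | Loses an $\varepsilon$ fraction of the distortion reduction |

In [2], rate-distortion optimized streaming is reduced to single-DU problems, which yields locally optimal schedules. In [1], Fu and van der Schaar add Markov fading and convex energy. Their Theorems 1 and 2 state that single-DU decisions, taken in the order of a priority graph, are optimal. However, a high-priority DU that postpones its packets also raises the later cost of the other DUs, and their rule omits this effect.

In [3], an index policy is shown to be asymptotically optimal as the number of processors grows. In [4], bid prices achieve the ratio $1/(1+L)$ when a request needs at most $L$ resources. In [5], sampled gradients handle general correlations, but the error scales with the horizon rather than with the optimum. The schemes in [6][7] assume independent offers or memoryless abandonment. Hence they need not track the deadlines of a random backlog. For general online stochastic matching, approximating the optimal policy within some constant factor is PSPACE-hard [8].

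In summary, we know of no earlier approximation scheme for the model of [1]. We obtain one by separating the traffic by time, by distortion impact and by *transmitted volume*. Each resulting subproblem, called a cell, plans as though it owned the channel. The separation by volume lets a cell keep only a bounded summary of the pending deadlines. A fictitious fee, paid when the cell first requests a transmission, covers the errors of this summary on every sample path. The analysis therefore needs no mixing or concentration assumption.

Several ingredients are borrowed. The model and the use of post-decision states follow [1]. The shifting argument is due to Hochbaum and Maass [9]. Merging well-separated weight ranges from the heaviest down follows Gupta and Peng [10]. Our summary is a truncated form of the deterministic wave of Gibbons and Tirthapura [11]. Our hardness proof follows the same pattern as that of Teng and Yang for the prophet secretary problem [12].

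Section II gives the model, and Section III shows the limits of exact separation. Section IV develops the separation principle and its learning version. Section V concludes, and the Appendix contains the proofs.

## II. TRAFFIC AND CHANNEL MODEL

### A. Data units

Time is divided into slots $t=0,1,\dots$. A DU $f$ has the following attributes.

*Window:* Its packets can be sent from its release slot $r_f\ge0$ through its deadline $d_f$, where $r_f\le d_f<r_f+W$. Deadlines are *agreeable*: $r_f<r_{f'}$ implies $d_f\le d_{f'}$.

*Size:* It contains $l_f\in\{0,\dots,l^{\max}\}$ packets. The sizes are independent, and $l_f$ is revealed in slot $r_f$.

*Distortion impact:* Each packet sent reduces the distortion by $q_f>0$, whatever happens to the other DUs.

The DUs released in slot 0 form an arbitrary initial buffer. The later DUs follow a nonempty pattern whose windows, impacts and size distributions repeat every $T$ slots. The context $C_t$ is the set of DUs whose windows contain $t$.

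The model of [1, Section III] is the case $r_f=\max(0,d_f-W+1)$. We assume no relation between impacts and deadlines, so every priority graph of that model is allowed.

### B. Channel and utility

The observed channel state $h_t$ is a Markov chain on a finite set $\mathcal H$, independent of the sizes. Sending $y$ packets takes energy $\rho(h_t,y)$. This function is nondecreasing and convex in $y$, with $\rho(h,0)=0$.

A policy $\pi$ is causal and may be randomized. If it sends $y_{f,t}$ packets of $f$ in slot $t$, its distortion reduction, energy and utility are

$$D(\pi)=\mathbf E\sum_t\alpha^t\sum_f q_fy_{f,t},\qquad \mathcal E(\pi)=\mathbf E\sum_t\alpha^t\rho\Big(h_t,\sum_f y_{f,t}\Big),\qquad J(\pi)=D(\pi)-\lambda\mathcal E(\pi).$$

Here $0<\alpha<1$ and $\lambda\ge0$. We write $J^*=\max_\pi J(\pi)$.

Let $n\ge2$ bound $T$, $W$, $l^{\max}$, $|\mathcal H|$, every $|C_t|$ and the number of DUs per period. All data are rational, and $\rho(h,y)$ is tabulated for $y\le2n^2$. For $0<\varepsilon\le1/2$, we use the running-time bound

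$$\mathcal T(\varepsilon)=n^{O(\varepsilon^{-4}\log^2(1/\varepsilon))}\cdot\mathrm{poly}(\text{input length}).$$

The discount factor and the range of the impacts enter it only through their bit lengths.

## III. LIMITS OF EXACT SEPARATION

If $q_f\ge q_{f'}$ and $d_f<d_{f'}$, an exchange of packets shows that nothing is lost by serving $f$ before $f'$. A *chain instance* is an instance of the model of [1] in which this relation totally orders every context. For such instances, Theorems 1 and 2 of [1] choose the transmission of the first DU from its own backlog $x_f$:

$$y_f\in\arg\max_{0\le y\le x_f}\{q_fy-\lambda\rho(h_t,y)+\alpha U_f(C_t,x_f-y,h_t)\}.\tag{1}$$

**Proposition 1 (Failure of single-DU separation):**

(i) There is a chain instance with a constant channel and $\rho(y)=2^y-1$ for which no function $U_f$ makes (1) optimal in all states.

(ii) For every $K\ge1$, there is a chain instance on which the rule in [1, Eqs. (8) and (9)] has utility at most $1.1$, while another policy has $D\ge K$ and $\lambda\mathcal E=K/2$.

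*Proof:* See Appendix A.

A different exact formula is also unlikely to be efficient.

**Proposition 2 (Hardness for chains):** For every fixed rational $\alpha\in(0,1)$, computing an optimal first decision in a chain instance is #P-hard under polynomial-time Turing reductions.

*Proof:* See Appendix B.

## IV. PACKET SCHEDULING BY SEPARATE CELLS

Let $m$ be the least power of two with $m\ge11/\varepsilon$, and put $\eta=1/m$. The construction depends on a *shift* $\theta=(\theta_1,\theta_2,\theta_3)\in\{0,\dots,m-1\}^3$.

### A. Construction of the cells

*Time:* Put $e_{-1}=-1$ and $e_g=\min\{d_f:r_f>e_{g-1}\}$. *Block* $g\ge0$ consists of the DUs with $e_{g-1}<r_f\le e_g$. Their windows all contain $e_g$, so a block has at most $n^2$ packets. By agreeability, these windows lie in $(e_{g-1},e_{g+1}]$. We call the block *live* in this interval. At most two blocks are live at once.

Discard the blocks with $g\equiv\theta_1\pmod m$. A maximal run $g,\dots,g'$ of remaining blocks is a *segment*, and it occupies the slots $(e_{g-1},e_{g'+1}]$. Different segments occupy disjoint intervals. Each interval has length at most $2mn$, because $e_g-e_{g-1}\le T+W$.

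*Impact:* Round $q_f$ down to a multiple $w_f$ of $2^{\lfloor\log_2q_f\rfloor}/m$. We call $w_f$ the *weight*; it satisfies $(1-\eta)q_f\le w_f\le q_f$. The *bands* are the intervals

$$[m^{\theta_2+im+1},\,m^{\theta_2+(i+1)m}),\qquad i\in\mathbb Z.$$

Discard the DUs whose weights lie in no band. A *group* consists of the DUs of one segment in one band. A *stream* consists of the packets of one block with one weight. A band contains at most $m^2\log_2m$ possible weights, so a group has at most $m^4$ streams.

*Volume:* For $j\in\mathbb Z$, put

$$L_j=m^{\theta_3+jm+1},\qquad M_j=m^{\theta_3+(j+1)m}.$$

Summing geometric series gives

$$\sum_{j'<j}M_{j'}\le2\eta L_j,\qquad \sum_{j'\le j}L_{j'}\le\tfrac43L_j.\tag{2}$$

Consider a group whose smallest and largest weights are $w_{\min}$ and $w_{\max}$. It has one *cell* for each $j$ with $M_j>w_{\min}$ and $L_j\le mn^2w_{\max}$. This gives $O(\log n)$ cells per group. Since there are at most $2n$ distinct impacts, a segment has $O(n\log n)$ cells. Every cell observes all the arrivals of its group.

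### B. Summary of the pending deadlines

Fix a cell with parameters $L=L_j$ and $M=M_j$, and one of its streams, of weight $w$ in block $g$. Number the packets of the stream from 1 in order of release, breaking ties by deadline. Their deadlines are then nondecreasing. Let $A(t)$ count the packets released by slot $t$. For $s>e_g$, let $B(s)$ count those with deadline at least $s$.

Let $\kappa_0$ be the largest power of two not exceeding $\max(1,L/(m^5w))$. Let $\kappa_1$ be the least power of two not below $\max(1,M/w)$. The *summary* stores $A(t)$ and, for each power of two $\kappa\in[\kappa_0,\kappa_1]$, the deadlines of the last $2m+1$ packets whose numbers are multiples of $\kappa$. It can be updated packet by packet. Since $\kappa_1/\kappa_0\le4m^{m+4}$, it consists of $O(m^2\log m)$ integers.

For $s>e_g$, let $p(s)$ be the largest number of a stored packet with deadline before $s$, or 0 if there is none. Put $\hat B(s)=A(e_g)-p(s)$.

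**Lemma 1 (Accuracy of the summary):** We always have $\hat B(s)\ge B(s)$. If $B(s)\le M/w$, then $\hat B(s)\le(1+\eta)B(s)+L/(m^5w)$.

*Proof:* See Appendix C.

### C. Foresighted decision of a cell

In each slot, a cell *requests* some number $y_t\ge0$ of packets from each of its live streams. Write $Y[s,t]=y_s+\dots+y_t$. The requests are *feasible* if their total weight over all streams and slots is at most $M$, and each stream satisfies

$$Y[0,t]\le A(t)\quad\text{for all }t,\qquad Y[s,t]\le\hat B(s)\quad\text{for }e_g<s\le t.\tag{3}$$

Deleting requests preserves feasibility.

The summary may overstate the number of available packets. The next lemma bounds the damage. An *attempt* on a stream sends its lowest-numbered pending packet, if there is one.

**Lemma 2 (Delivery of requested packets):** Let $y_t$ be feasible requests of a cell for a stream of weight $w$. Suppose that the stream is served only by attempts, with at least $y_t$ attempts in each slot $t\le\tau$. Then at least $(1-\eta)Y[0,\tau]-L/(m^5w)$ of its packets are sent by slot $\tau$.

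*Proof:* See Appendix D.

Condition (3) is equivalent to $y_t\le\hat x_t$ for a virtual backlog $\hat x_t$. This backlog is empty before the stream becomes live, and it evolves by

$$\hat x_{t+1}=\begin{cases}\hat x_t-y_t+A(t+1)-A(t),&t+1\le e_g,\\ \min\{\hat x_t-y_t,\hat B(t+1)\},&t+1>e_g.\end{cases}$$

The state $\sigma$ of the cell contains the summaries and virtual backlogs of its live streams, together with the weight requested so far. It has $O(m^4\log^2m)$ coordinates.

Let $\mathbf y$ be a vector of requests, with $|\mathbf y|$ packets of total weight $w(\mathbf y)$. The cell is *charged* the energy $\rho(h_t,|\mathbf y|)$, and it receives the *credit*

$$\gamma(\sigma,\mathbf y)=(1-3\eta)\,w(\mathbf y)-3\eta L\cdot\mathbf 1\{\mathbf y\text{ is its first nonzero request}\}.$$

The last term is the *fee*. Let $\sigma\ominus\mathbf y$ be the post-decision state, obtained by updating the virtual backlogs and the requested weight. The cell chooses a maximizer in

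$$V_t(\sigma,h)=\max_{\mathbf y\text{ feasible}}\{\gamma(\sigma,\mathbf y)-\lambda\rho(h,|\mathbf y|)+\alpha U_t(\sigma\ominus\mathbf y,h)\},\tag{4}$$

$$U_t(\tilde\sigma,h)=\mathbf E[V_{t+1}(\sigma_{t+1},h_{t+1})\mid\tilde\sigma,\ h_t=h],\tag{5}$$

with $U_t=0$ in the last slot of its segment. These equations involve neither the other cells nor the actual transmissions.

### D. Priority-assisted merging

The *leader* of a group in slot $t$ is its cell of largest index $j$ that has made a nonzero request in some slot up to and including $t$.

**Algorithm 1: Merging the requests in slot $t$**

> **Input:** The requests of the cells of the current segment.
>
> **Initialize:** $k=0$.
>
> **For** each group that has a leader, from the heaviest band to the lightest:
>
> 1. Let $\mathbf y$ be the leader's request, and ignore the other cells of the group.
> 2. Grant $\max(|\mathbf y|-k,0)$ of the requested packets, chosen in a fixed order, and refuse the rest.
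> 3. For each granted packet, make one attempt on its stream.
> 4. Set $k\leftarrow\max(k,|\mathbf y|)$.

Let $\Gamma(\tau)$ be the undiscounted credit of all cells through slot $\tau$, and let $R_t$ be their total charge in slot $t$. Let $\Delta^\pi(\tau)$ be the undiscounted distortion reduction of a policy $\pi$ through slot $\tau$. The next two lemmas hold on every sample path, for all $t$ and $\tau$.

**Lemma 3 (Splitting a policy):** For every policy $\pi$ and every shift, there are causal feasible requests for which $R_t$ is at most the energy used by $\pi$ in slot $t$. Averaged over the shifts, their credit $\Gamma(\tau)$ is at least $(1-11\eta)\Delta^\pi(\tau)$.

*Proof:* See Appendix E.

**Lemma 4 (Merging the cells):** For any feasible requests, the schedule $\hat\pi$ produced by Algorithm 1 uses energy at most $R_t$ in slot $t$ and satisfies $\Delta^{\hat\pi}(\tau)\ge\Gamma(\tau)$.

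*Proof:* See Appendix F.

**Theorem 1 (Approximate separation principle for a general priority graph):** In the model of Section II, let $0<\varepsilon\le1/2$. For a suitable shift, the deterministic policy $\hat\pi$ defined by (4), (5) and Algorithm 1 satisfies

$$J(\hat\pi)\ge(1-\varepsilon)D(\pi)-\lambda\mathcal E(\pi)\qquad\text{for every policy }\pi.\tag{6}$$

It runs $O(n\log n)$ cells at a time, each of dimension $O(\varepsilon^{-4}\log^2(1/\varepsilon))$. The shift and all decision tables can be computed deterministically in time $\mathcal T(\varepsilon)$.

*Proof:* See Appendix G.

*Remark 1:* Theorem 1 retains the architecture sought in [1]: separate post-decision value functions, followed by one pass from high to low importance. The dimension of a cell does not depend on the number of DUs, their sizes, the window length or the channel.

*Remark 2:* The loss in (6) is a fraction of the distortion reduction, which can be much larger than the net utility. The following two corollaries give purely multiplicative guarantees.

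**Corollary 1 (Distortion-energy trade-off):** In the model of Section II, given a budget $\bar{\mathcal E}\ge0$, one can compute in time $\mathcal T(\varepsilon)$ a randomized policy $\hat\pi$ with

$$\mathcal E(\hat\pi)\le\bar{\mathcal E},\qquad D(\hat\pi)\ge(1-\varepsilon)\sup\{D(\pi):\mathcal E(\pi)\le\bar{\mathcal E}\}.$$

**Corollary 2 (Net utility):** In the model of Section II, put $c_k(h)=\lambda(\rho(h,k)-\rho(h,k-1))$. Suppose that a state $h^\circ$ minimizes $c_k(h)$ for every $k$, that $c_k(h^\circ)$ is convex in $k$, and that $\Pr(h_t=h^\circ)\ge p>0$ for all $t$. Then a deterministic policy with $J(\hat\pi)\ge(1-\varepsilon)J^*$ can be computed in time $\mathcal T(p\varepsilon/2)$.

*Proofs:* See Appendix H.

The exponential energy functions used in [1] satisfy the cost conditions of Corollary 2. For a stationary channel, $p$ is the probability of the largest channel gain.

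### E. Online learning

Suppose now that the transition matrix and the size distributions are unknown. Both can be estimated without exploration, because scheduling does not affect them. We draw one shift uniformly at random. At the start of each segment, we solve (4) and (5) with $\alpha=1$ under the empirical distributions, using an arbitrary distribution where there are no samples. We allow only requests with $\lambda\rho(h,|\mathbf y|)\le w(\mathbf y)$.

Let $D_\tau$, $\mathcal E_\tau$ and $J_\tau$ denote expected undiscounted totals through slot $\tau$, and let $q_{\max}$ be the largest impact.

**Theorem 2 (Separation with unknown statistics):** In the model of Section II, this learning policy satisfies

$$J_\tau(\hat\pi)\ge(1-\varepsilon)D_\tau(\pi)-\lambda\mathcal E_\tau(\pi)-q_{\max}(n/\varepsilon)^{O(1)}\sqrt{\tau\log\tau}$$

for every $\tau\ge2$ and every policy $\pi$, including those that know the statistics.

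*Proof:* See Appendix I.

## V. CONCLUSIONS

In this paper, we showed that exact single-DU separation fails even for chains. We replaced it by a separation into cells of bounded dimension, which is valid for every priority graph and loses an arbitrarily small fraction of the distortion reduction. The exponent in the running time is large, so the result establishes approximability rather than a practical implementation. Our analysis does not cover interdependent DUs or non-agreeable deadlines. It also leaves open a running time polynomial in $1/\varepsilon$, and a $(1-\varepsilon)$-approximation of the net utility without the conditions of Corollary 2.

## APPENDIX

### A. Proof of Proposition 1

Take $\alpha=0.95$ and $\lambda=1$ in both parts.

(i) Let $W=3$ and $T=4$. In slot 0, the context contains $f$ with $(q_f,d_f,x_f)=(6,1,2)$ and $f'$ with $(q_{f'},d_{f'})=(5,2)$. Nothing else arrives before slot 3. The $k$-th packet sent in slot $t$ earns a base amount $\alpha^t(5-2^{k-1})$, plus a bonus $\alpha^t$ if it belongs to $f$.

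Suppose $x_{f'}=1$. Sending $f,f,f'$ in consecutive slots earns $11.41+1.95=13.36$. A schedule with $y_{f,0}=0$ earns at most $11.41+1.9=13.31$. One with $y_{f,0}=2$ earns at most $4+3+3.8+2=12.8$. Hence optimality requires $y_{f,0}=1$.

Suppose $x_{f'}=4$. Sending two packets per slot, with both packets of $f$ first, maximizes the base total and the bonus total simultaneously. Any other value of $y_{f,0}$ gives a smaller bonus, so optimality requires $y_{f,0}=2$. However, (1) does not depend on $x_{f'}$.

(ii) Let $W=K+1$ and $T=2K+1$. In slot 0 there are $K$ one-packet DUs, with deadlines $1,\dots,K$ and decreasing impacts in $(1,1.1)$. Nothing arrives before they all expire. The channel moves deterministically, with energy $y/2$ in slot 0, $2(y-1)^+$ in slot 1 and $2y$ thereafter.

Eq. (9) of [1] accounts only for higher-priority DUs that newly arrive. It therefore gives $U_f(C_0,1,h_0)=q_f$ and $U_f(C_0,0,h_0)=0$ for every $f$. Since $\alpha q_f>q_f-1/2$, every DU waits in slot 0. At most one later packet is profitable, so the utility is at most $1.1$. Sending everything in slot 0 gives $D\ge K$ and $\mathcal E=K/2$. ∎

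### B. Proof of Proposition 2

Let $a_1\ge\dots\ge a_K$ be positive integers, and put $a_{K+1}=0$. Let $Z=\sum_ia_i\xi_i$, where the $\xi_i$ are independent fair bits, and put $\varphi(b)=\mathbf E(Z-b)^+$. For a positive integer $b$,

$$\Pr(Z=b)=\varphi(b-1)-2\varphi(b)+\varphi(b+1).$$

Counting subsets with a given sum is #P-complete [13], so it suffices to compute $\varphi$ at nonnegative integers.

Take $\lambda=1$, $W=K+3$, $T=2K+4$ and $N=2K+2$. DU $i\in\{0,\dots,K\}$ has impact 1, release slot $i$ and deadline $d_i=i+K+2$. The sizes are $l_0=2$ and $l_i=1+\xi_i$ for $i\ge1$.

For $v\in[0,1]$, say that slot $t<T$ *offers* $(k,v)$ if its first $k$ packets cost $1-v\alpha^{T-t}$ each and further packets cost 2 each. Each of the first $k$ packets then earns $v$, in units of $\alpha^T$. The channel makes four offers:

- Slot 0 offers $(1,u)$.
- Slot $K+1$ offers $(1,v)$.
- Slot $d_0$ offers $(k,1)$, with $k$ uniform on $\{1,\dots,N\}$.
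- Slot $d_I+1$ offers $(N,1)$, where $\Pr(I=i)=(a_i-a_{i+1})/a_1$ for $1\le i\le K$.

The variables $I$ and $k$ are independent and are revealed in slot $d_0$. In all other slots, each packet costs 2. This channel needs polynomially many states.

Packets sent at the first two offers are best taken from DU 0. Suppose that $x$ packets are sent there, and put $S=l_0+\dots+l_I$. The last two offers then yield $\min(k,S-x)+\sum_{i>I}l_i$.

Put $\beta=2+\sum_ia_i/a_1$, so that $\mathbf E[S\mid\xi]=\beta+Z/a_1$. Given $\xi$, the $x$-th early packet, $x\in\{1,2\}$, lowers the expected later yield by

$$\mu_x=\Pr(k\ge S-x+1\mid\xi)=(N+x-\beta-Z/a_1)/N.$$

For an integer $0\le b\le\sum_ia_i$, choose $v=(N+1-\beta-b/a_1)/N\in[0,1]$. All sizes are known by slot $K+1$. Hence the advantage of sending in slot 0 is $u-u^*$, where

$$u^*=\mathbf E\mu_1+\mathbf E(v-\mu_1)^+-\mathbf E(v-\mu_2)^+=\mathbf E\mu_1+\frac{\varphi(b)-\varphi(b+a_1)}{Na_1}.$$

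This threshold lies in $[\mathbf E\mu_1,\mathbf E\mu_2]\subseteq[0,1]$ and is a multiple of $1/(2^KNa_1)$. Binary search on $u$ finds it from polynomially many optimal decisions. Since $\mathbf E\mu_1$ is explicit, we obtain $\varphi(b)-\varphi(b+a_1)$. Finally, $\varphi$ vanishes from $\sum_ia_i$ onward, so at most $K$ such differences sum to $\varphi(b)$. ∎

### C. Proof of Lemma 1

Write $A=A(e_g)$ and $B=B(s)$. The packets with deadlines before $s$ are exactly $1,\dots,A-B$. Thus $p(s)\le A-B$, which gives $\hat B(s)\ge B$.

Suppose $B\le M/w$. Let $\kappa$ be the least stored scale with $B\le2m\kappa$; it exists because $B\le\kappa_1$. The interval $(A-B,A]$ contains at most $2m$ multiples of $\kappa$. Hence the largest multiple of $\kappa$ not exceeding $A-B$ is either stored or zero, and $\hat B(s)\le B+\kappa-1$.

If $\kappa=\kappa_0$, then $\kappa-1\le L/(m^5w)$. Otherwise minimality gives $B>m\kappa$, so $\kappa<\eta B$. ∎

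### D. Proof of Lemma 2

Let $S[s,t]$ count the packets of the stream sent in slots $s,\dots,t$. Call a slot $t\le\tau$ *short* if fewer than $y_t$ packets are sent in it. No packet of the stream is pending after the attempts of a short slot.

If no slot is short, the claim is immediate. Otherwise, let $u$ be the last short slot. Then $S[u+1,\tau]\ge Y[u+1,\tau]$.

*Case 1: no packet expired unsent before slot $u$.* All released packets have been sent, so $S[0,u]=A(u)\ge Y[0,u]$. Hence $S[0,\tau]\ge Y[0,\tau]$.

*Case 2: some packet did.* Choose such a packet with the latest deadline, and call this deadline $s-1$. Then $e_g<s\le u$.

This packet is pending throughout its window, so every short slot before $s$ precedes its release. No deadline of the stream occurs that early. Applying the preceding argument with $s-1$ in place of $\tau$ gives $S[0,s-1]\ge Y[0,s-1]$.

The $B(s)$ packets with later deadlines have higher numbers than the chosen packet and are released no earlier. Hence none is sent before slot $s$. All are released by slot $e_g$, none expires unsent before $u$, and none remains after the attempts in $u$. Thus $S[s,u]=B(s)$, and

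$$Y[0,\tau]-S[0,\tau]\le Y[s,u]-B(s).$$

If the right side is positive, then $B(s)<Y[s,u]\le M/w$. By (3) and Lemma 1, it is then at most $\eta B(s)+L/(m^5w)\le\eta Y[0,\tau]+L/(m^5w)$. ∎

### E. Proof of Lemma 3

List the packets sent by $\pi$ chronologically, using a fixed order within each slot. For a packet that belongs to a group, let $G$ be the total weight sent from that group so far, including this packet. If $L_j\le G<M_j$, cell $j$ of the group requests one packet from the same stream in the same slot. This cell exists because $w_{\min}\le G\le mn^2w_{\max}$. The rule is causal.

*Feasibility.* Cell $j$ requests total weight less than $M_j$. Its requests correspond to distinct packets sent within their windows. Therefore $Y[0,t]\le A(t)$ and $Y[s,t]\le B(s)\le\hat B(s)$.

*Energy.* Convexity and $\rho(h,0)=0$ imply $\rho(h,a)+\rho(h,b)\le\rho(h,a+b)$. Together with monotonicity, this bounds $R_t$ by the energy of $\pi$ in slot $t$.

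*Credit.* Fix a packet sent by $\pi$. Exactly one value of $\theta_1$ discards its block, and exactly one value of $\theta_2$ discards its weight. For any other pair $(\theta_1,\theta_2)$, the number $G$ is determined. The packet then generates no request only when $\theta_3\equiv\lfloor\log_mG\rfloor\pmod m$. Allowing also for rounding, the weight requested through slot $\tau$ is on average at least $(1-\eta)^4\Delta^\pi(\tau)$.

A cell that has paid its fee by slot $\tau$ has $L_j$ at most the weight sent by $\pi$ from its group by then. By (2), all fees sum to at most $4\eta\Delta^\pi(\tau)$. The claim follows from $(1-3\eta)(1-\eta)^4-4\eta\ge1-11\eta$. ∎

### F. Proof of Lemma 4

Throughout Algorithm 1, $k$ equals the number of packets granted so far in the slot. Its final value is the largest request size of a leader. The energy used is therefore at most that leader's charge, and hence at most $R_t$.

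Let $Q$ be the weight requested by all cells through slot $\tau$. Let $X$ be the weight refused to leaders through that slot.

When a group is processed, at most $k$ of its packets are refused. Assign them to distinct packets already granted in that slot. A granted packet of weight $w$ is assigned at most one packet from each lighter band. Weights in the $i$-th band below its own are less than $\eta w\,m^{-(i-1)m}$, so the weight assigned to it is at most $2\eta w$. Hence $X\le2\eta Q$.

Now fix a group that has made a request by slot $\tau$. Let $Q'$ and $X'$ be its shares of $Q$ and $X$, and let $j$ be the largest index of a cell in it that has made a request by then. Cell $j$ was the leader whenever it made a request through slot $\tau$. By (2), the lower cells requested total weight at most $2\eta L_j$. The weight granted to cell $j$ is therefore at least $Q'-X'-2\eta L_j$.

These granted requests are feasible for cell $j$, and each produces an attempt. Earlier leaders only add further attempts. Apply Lemma 2 to each of the at most $m^4$ streams, multiply by the weights and sum. The weight sent from the group is at least

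$$(1-\eta)(Q'-X'-2\eta L_j)-\eta L_j\ \ge\ (1-\eta)Q'-X'-3\eta L_j.$$

Cell $j$ has paid the fee $3\eta L_j$. Summing over the groups, and using $q_f\ge w_f$, gives

$$\Delta^{\hat\pi}(\tau)\ge(1-3\eta)Q-(\text{all fees paid through }\tau)=\Gamma(\tau).\qquad∎$$

### G. Proof of Theorem 1

*Guarantee.* Let $\Phi(\theta)$ be the sum over all cells of their optimal expected payoffs, discounted to slot 0. Here payoff means credit minus $\lambda$ times charge. Given $h_t$, the future channel states and sizes are independent of the past. Thus (4) and (5) are optimal among all causal request rules, including the history-dependent rules of Lemma 3.

Every bounded sequence $a_t$ satisfies

$$\sum_t\alpha^ta_t=(1-\alpha)\sum_\tau\alpha^\tau\sum_{t\le\tau}a_t.$$

Consequently, the inequalities of Lemmas 3 and 4 also hold for discounted totals. If $\theta$ maximizes $\Phi$, then for every $\pi$,

$$J(\hat\pi)\ge\Phi(\theta)\ge m^{-3}\sum_{\theta'}\Phi(\theta')\ge(1-11\eta)D(\pi)-\lambda\mathcal E(\pi).$$

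Since $11\eta\le\varepsilon$, this proves (6).

*Computation.* Each counter and virtual backlog lies in $\{0,\dots,n^2\}$, and each stored deadline has at most $W$ possible values. The weights in a band are multiples of a common unit, and each is less than $m^m$ units. The total requested weight thus has at most $m^{m+1}n^2+1$ possible values. A cell therefore has $n^{O(m^4\log^2m)}$ state-action pairs.

The expectation in (5) is computed by averaging over the channel transition and over the arriving DUs one at a time. The horizon is at most $2mn$, so the numbers have bit length polynomial in $m$, $n$ and the input length.

For a fixed shift, a segment starting with block $g\ge1$ is determined up to translation by $e_{g-1}\bmod T$. Hence there are at most $T+1$ segment types, and tables are needed only for these. The type and the channel state at the start of a segment form a Markov chain, and the time to the next start depends only on the type. Thus $\Phi(\theta)$ is obtained from a discounted linear system with at most $(T+1)|\mathcal H|$ unknowns. Trying all $m^3$ shifts takes time $\mathcal T(\varepsilon)$. ∎

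### H. Proofs of Corollaries 1 and 2

*Corollary 1.* We use the following standard fact [14]. In a finite-horizon finite MDP, the state-action frequencies of causal randomized policies are exactly the nonnegative solutions of the flow equations. Any solution is realized by choosing actions in proportion to their frequencies.

Introduce these variables for every shift, segment type and cell. Add the discounted frequencies over all segments of the same type. The flow equations remain valid by linearity. Their initial measures do not depend on the requests and are computed from the Markov chain of Appendix G.

Maximize the discounted credit subject to a discounted charge of at most $\bar{\mathcal E}$, both averaged over the shifts. This linear program is solvable in time $\mathcal T(\varepsilon)$. By Lemma 3, its value is at least $(1-\varepsilon)D(\pi)$ whenever $\mathcal E(\pi)\le\bar{\mathcal E}$. Draw a uniform shift, run the resulting cell rules and merge them. Lemma 4 gives both claims. ∎

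*Corollary 2.* Subtract $c_1(h^\circ)$ from all impacts and all marginal costs. This leaves $J$ unchanged, and the costs remain convex and nondecreasing. DUs whose impacts are no longer positive are useless and can be replaced by empty DUs. We work in this instance, where $c_1(h^\circ)=0$.

Let $\pi$ be optimal. Whenever it sends $y$ packets, each has impact at least $c_y(h_t)\ge c_y(h^\circ)$ almost surely, since otherwise withholding that packet would improve the utility. Convexity in $k$ gives $\sum_{k\le y}c_k(h^\circ)\le y\,c_y(h^\circ)/2$. Sending the same packets in state $h^\circ$ therefore earns at least half of their total impact.

Now simulate $\pi$ on the true arrivals and an independent copy of the channel. Carry out its transmissions only when the true state is $h^\circ$. This is a feasible policy, and the true channel is independent of the simulation. Hence $J^*\ge pD(\pi)/2$. Theorem 1 with accuracy $p\varepsilon/2$ gives

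$$J(\hat\pi)\ge J^*-p\varepsilon D(\pi)/2\ge(1-\varepsilon)J^*.\qquad∎$$

### I. Proof of Theorem 2

Deleting a request with $\lambda\rho(h,|\mathbf y|)>w(\mathbf y)$ removes a negative term and adds no fee. The restriction on requests therefore preserves each cell's optimum under any statistics. A cell requests weight at most $mn^2q_{\max}$, and its fee obeys the same bound. Under the restriction, its payoff over any set of slots is at most $H=3mn^2q_{\max}$ in absolute value.

For a segment, condition on the earlier history and its first channel state. Let $\delta$ be the total variation distance between the true and estimated laws of its inputs. A rule that is optimal under the estimate is within $4H\delta$ of the true optimum. The first segment, and a last incomplete one, lose at most $2H$ per cell. By Lemmas 3 and 4, it remains to show that the other segments satisfy

$$\mathbf E\sum\delta\le(mn)^{O(1)}\sqrt{\tau\log\tau}.$$

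Couple the two laws one draw at a time, where a draw is a channel transition or a DU size. Then $\delta$ is at most the true conditional expectation of the sum, over the draws of the segment, of the total variation errors of the estimates used.

There are at most $2n$ unknown distributions, each on at most $n+1$ points. The successive samples of each may be generated in advance as an i.i.d. sequence. By Hoeffding's inequality and a union bound, with probability at least $1-1/\tau$, every estimate from $k$ samples, $1\le k\le\tau$, has error at most $n^{O(1)}\sqrt{(\log\tau)/k}$.

Each distribution is sampled at most $2mn$ times per segment. Its $i$-th draw therefore uses an estimate from at least $i-2mn$ samples. On the event above, its errors sum to at most $2mn+n^{O(1)}\sqrt{\tau\log\tau}$. There are at most $2n\tau$ draws in all, so the complementary event contributes at most $2n$ in expectation. Summing over the distributions completes the proof. ∎

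## REFERENCES

[1] F. Fu and M. van der Schaar, "Structural solutions to dynamic scheduling for multimedia transmission in unknown wireless environments," arXiv preprint, Aug. 2010. Theorem and equation numbers refer to this version.

[2] P. A. Chou and Z. Miao, "Rate-distortion optimized streaming of packetized media," *IEEE Trans. Multimedia*, vol. 8, no. 2, 2006.

[3] Z. Yu, Y. Xu, and L. Tong, "Deadline scheduling as restless bandits," arXiv:1610.00399.

[4] J. Jiang, "Constant approximation for network revenue management with Markovian-correlated customer arrivals," arXiv:2305.05829.

[5] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[6] I. DeHaan and K. Pashkovich, "Matroid Bayesian online selection," arXiv:2406.00224.

[7] A. AmaniHamedani, A. Aouad, and A. Saberi, "Adaptive approximation schemes for matching queues," arXiv:2501.08775.

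[8] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," *Math. Oper. Res.*, 2024.

[9] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[10] M. Gupta and R. Peng, "Fully dynamic $(1+\varepsilon)$-approximate matchings," in *Proc. IEEE FOCS*, 2013.

[11] P. B. Gibbons and S. Tirthapura, "Distributed streams algorithms for sliding windows," in *Proc. ACM SPAA*, 2002.

[12] Y. Teng and Z. Yang, "Computational hardness of online stochastic matching," arXiv:2611.23157.

[13] P. Faliszewski and L. Hemaspaandra, "The complexity of power-index comparison," *Theoret. Comput. Sci.*, vol. 410, 2009.

[14] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
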